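# Size-Independent Convergence of Marginals in Gaussian Random Spiking Networks: An Exact Criterion, and Exponential Rates under Mean-Field Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

A stochastic spiking network with bounded rates and bounded memory converges to a unique stationary distribution, but the guaranteed convergence time grows exponentially with the number $N$ of neurons. We study networks of identical neurons with independent Gaussian weights of variance $g^2/N$, constant external input and a transmission delay. Firing rates are smooth, bounded, and bounded below outside a refractory period. Nonlinear dendrites and short-term plasticity are allowed, and the gain $g$ is arbitrary. For the binned activity of a fixed number of randomly chosen neurons, we prove that the convergence time from the worst initial state stays bounded as $N\to\infty$ if and only if the dynamical mean-field equation has exactly one solution on the whole time axis. If this solution is also linearly stable, convergence is exponential with rate and prefactor independent of $N$, up to an error that vanishes as $N\to\infty$. We verify both conditions for sigmoidal Poisson neurons with moderate firing rates at all sufficiently large gains.

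## Author Summary

A circuit that computes by sampling must forget its initial state quickly. Simulations suggest that small groups of neurons do so equally fast in small and large circuits. For a class of networks with Gaussian random connections, we determine exactly when this is true. The answer depends only on an equation for one representative neuron, however strong the connections are.

## Introduction

Habenschuss, Jonke and Maass [1] proved that spiking networks with nonlinear dendrites and dynamic synapses converge exponentially fast to a stationary distribution. Their proof waits for the whole network to fall silent, so the resulting rate is exponentially small in $N$. In their simulations, however, marginals converged equally fast for 500 and for 5000 neurons. Classical size-independent estimates do not cover strong connections of both signs, because they require a small sum of absolute weights onto each neuron.

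We give a necessary and sufficient condition for size-independent convergence in Gaussian random networks, where this sum has order $g\sqrt N$. Under an additional stability condition, we replace the rate of [1] by a size-independent one for marginals. Both conditions concern the dynamical mean-field equation [2,3].

Two difficulties arise beyond the usual mean-field limit. First, the worst initial state depends on the weights. It might select a persistent pattern that the mean-field equation does not describe, like the many equilibria predicted for noiseless rate networks [4,5]. Second, stationary marginals differ between neurons, so convergence of population averages is not enough. We show that spiking noise overcomes both difficulties. The statements are in Results and the proofs in Methods.

## Results

### Networks and network states

Fix $0<\Delta<\Theta$ and a number $d$ of dendritic branches. Let $S_i$ be the spike train of neuron $i$, and let $y_i(t)$ list the ages of its spikes in $[t-\Theta,t)$. A spike at time $t$ has amplitude $\kappa(y_i(t))$, which models short-term plasticity. Write $X_i$ for the amplitude-weighted spike train. Neuron $i$ fires at rate $f(y_i(t),u_i(t))$, where

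$$u_i(t)=\sum_{j=1}^N w_{ij}\,x_j(t)\in\mathbb R^d,\qquad x_j=h*X_j .$$

Constant external input is included in $f$. We assume throughout:

- **A1.** The rate $f(y,u)$ vanishes for a fixed refractory time in $[0,\Theta)$ after each spike. Otherwise it lies in $[\rho_0,\rho_1]\subset(0,\infty)$ and is continuous in the ages for each number of spikes. It is smooth in $u$, with uniformly bounded derivatives of each order.
- **A2.** The amplitude $\kappa$ lies in $[\kappa_0,1]$, with $\kappa_0>0$, and is continuous in the same sense. The kernel $h\ne0$ is $C^1$ and supported in $[\Delta,\Theta]$.
- **A3.** The $w_{ij}\in\mathbb R^d$ are independent Gaussians with mean $\mu/N$ and covariance $g^2\mathrm{Id}/N$. Here $\mu\in\mathbb R^d$ and $g>0$ are arbitrary.

The network state consists of all spikes in the last $2\Theta$ time units. For each choice of weights it has a unique stationary distribution, by Theorem 1 of [1].

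An *observation* consists of an integer $k$ and finitely many bounded intervals (bins) in $[0,\infty)$. For a set $A$ of $k$ neurons, let $\sigma_A(t)$ record which of them fire in each bin shifted by $t$. These are the simple states of [1] and their trajectories. Let $\pi_A$ be the stationary law of $\sigma_A$. For fixed weights define

$$D_N(t)=\sup_{\text{initial state}}\ \binom Nk^{-1}\sum_{|A|=k}\big\|\mathrm{Law}(\sigma_A(t))-\pi_A\big\|_{TV}.$$

By the Markov property, $D_N$ is non-increasing.

### An exact criterion for size-independent convergence

Let $\mathcal N(b,C)$ denote a continuous $\mathbb R^d$-valued Gaussian process on $\mathbb R$ with mean $b$ and independent coordinates of covariance $C$. Drive a single neuron with this input from time $-\infty$, and let $x=h*X$ be its output. Define

$$\mathcal T(b,C)=\big(\mu\,Ex(t),\ g^2E[x(t)x(s)]\big).$$

A *mean-field solution* is a fixed point $z=(b,C)$ of $\mathcal T$, not necessarily stationary.

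**Theorem 1 (Size-independent convergence time).** *Under A1–A3 there is at least one mean-field solution.*

*(a) Suppose there is exactly one. For every observation and $\epsilon>0$ there are $T,c>0$ such that, for all large $N$, with probability at least $1-e^{-cN}$ over the weights, $D_N(t)\le\epsilon$ for all $t\ge T$.*

*(b) Suppose there is more than one. Then there are an observation with $k=1$ and an $\epsilon>0$ such that $P(D_N(t)\ge\epsilon)\to1$ for every fixed $t$.*

### Exponential convergence at a size-independent rate

Let $\mathcal T'$ be the derivative of $\mathcal T$ at a solution, given by (2) below. Let $|z|_t$ be the supremum of the components of $z$ over time arguments $\ge t$. The solution is *linearly stable* if there are $B,\gamma_1>0$ such that all bounded continuous perturbations $\dot z$ satisfy, for all $t$,

$$|\dot z|_t\le B\sup_{s\le t}e^{-\gamma_1(t-s)}\,|\dot z-\mathcal T'\dot z|_s. \tag{1}$$

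**Theorem 2 (Size-independent exponential rate).** *Assume A1–A3, and that the mean-field solution is unique and linearly stable. There is $\gamma>0$, and for each observation a constant $B$, both independent of $N$, with the following property. For every $\epsilon>0$ there is $c>0$ such that, for all large $N$, with probability at least $1-e^{-cN}$,*

$$D_N(t)\le Be^{-\gamma t}+\epsilon\qquad\text{for all }t\ge0 .$$

### Networks with arbitrarily strong synapses

**Corollary.** *In addition to A1–A3, let $d=1$, $\kappa\equiv1$ and $f=f(u)$, with no refractory period. Suppose $f$ has limits at $\pm\infty$ whose average $\bar\rho$ satisfies $\bar\rho\tau\le1/\sqrt2$, where $\tau=\Theta-\Delta$. Then Theorem 2 applies for all sufficiently large $g$. If $\mu=0$ and $f-\bar\rho$ is odd, it applies for every $g>0$.*

For postsynaptic potentials lasting 20 ms, this permits $\bar\rho=35$ Hz.

## Discussion

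In these networks, persistent memory of the initial state in typical marginals requires a second solution of the single-neuron equation. Strong random connections provide no other way to store it. Since a second solution can exist, no size-independent bound holds in the full generality of [1].

Our theorems concern marginals averaged over groups of neurons, not the joint state of all $N$ neurons. The constants are not explicit. Time-varying input, several cell types and Dale's law are not covered, so the particular laminar model simulated in [1] lies outside our assumptions.

## Methods

### Notation and the response of a single neuron

Replacing $(h,\mu)$ by $(gh,\mu/g)$, we take $g=1$ until the proof of the Corollary. Constants $B$ depend only on the model and the observation, and may change from line to line. Let $\mathbb G$ be the law of $W=(w_{ij})$. Its operator norm satisfies $\mathbb G(\|W\|>B)\le e^{-N}$.

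Continuous paths carry the locally uniform topology. Spike trains and bounded densities carry the vague topology. For kernels, $\preceq$ is the positive semidefinite order, $I$ is the kernel $\delta(t-s)$, and $\mathsf HK$ is $K$ convolved with $h$ in both variables. We write

$$K(\phi,\phi')=\iint\phi(t)\cdot\phi'(s)K(t,s)\,dt\,ds,\qquad \mathrm{Gram}\,x=E[x(t)x(s)],\qquad \mathcal G[x]=\mathcal N(\mu Ex,\mathrm{Gram}\,x).$$

We often follow two runs at once. Time is then $\mathbb R\times\{1,2\}$, and shifts and convolutions act within each copy. The copies have independent spiking noise, but their inputs may be correlated. All lemmas and their proofs apply to one or two copies.

The *noise* $\omega$ of a neuron is a unit Poisson process on $\mathbb R\times[0,\rho_1]$. A point $(t,v)$ becomes a spike if $v\le f(y(t),u(t))$. After a *gap*, meaning an interval of length $\Theta$ without points, $y$ is empty. The *response* to a prescribed input $u$ is therefore defined on the whole axis. Let $R_t(u)=E[\kappa f]$ be the density of $EX$, and let $\psi_t(u)=Ex(t)=(h*R(u))(t)$.

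Given $\lambda>0$, call a functional $\varphi(u)$ *regular at $t,s$* if:

- $|\varphi|\le B$, and changing $u$ before $t\wedge s-l$ changes $\varphi$ by at most $Be^{-\lambda l}$;
- its derivatives of orders $j\le4$ are measures on $(-\infty,t\vee s]^j$, dominated uniformly in $u$ by a measure under which $\exp(\lambda\sum_i\mathrm{lag}(r_i))$ has integral at most $B$.

Here $\mathrm{lag}(r)$ is the distance from $r$ to the next of the times $t,s$.

**Lemma 1.** *There are $\lambda,c_0>0$ with the following properties.*

*(i) The functionals $R_t$, $\psi_t$, $E[x(t)x(s)]$ and the probability of any binned pattern ending at $t$ are regular. Starting the neuron from any state at time $t\wedge s-l$ changes them by at most $Be^{-\lambda l}$. Moreover $c_0\le R_t\le\rho_1$ and $|\nabla R_t|\le B(\delta_t+e^{-\lambda(t-r)}dr)$.*

*(ii) For every $u$, $\mathrm{Cov}(X)\succeq c_0I$. For a neuron started at time $t_-$, this holds with $I$ restricted to times after $t_-+2\Theta$.*

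**Proof.** (i) Condition on the times of the points of $\omega$. Only points in the relevant windows, or between a window and the last gap before it, matter. The conditional expectation is a finite sum over acceptance patterns, weighted by products of conditional probabilities. Its partial derivatives of order at most four in the values of $u$ at these times, and at $t$, are bounded by a polynomial in the number of points in the windows. The distance to the last gap has an exponential tail, so averaging gives the upper bounds. A gap just before $t$ gives $R_t\ge\kappa_0\rho_0e^{-\rho_1\Theta}$.

(ii) Cut time into intervals of length $\Theta$. Their spike configurations form a Markov chain. Given the odd intervals, the even ones are independent, and $\int\phi\,dX$ is a sum of terms each depending on one even interval.

With probability at least $e^{-2\rho_1\Theta}$, both neighbours of an even interval are empty. In that case the conditional probability of no spike in it, and the conditional density of exactly one spike, are bounded below. The interval thus contributes at least a fixed multiple of its share of $\int\phi^2$ to the variance. Sum, exchange the parities and average. ∎

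We use two standard Gaussian facts [6]. Along a linear interpolation of $(b,C)$,

$$\tfrac{d}{d\theta}E\varphi(u)=E\nabla\varphi(u)\cdot\dot b+\tfrac12E\nabla^2\varphi(u)\cdot(\dot C\,\mathrm{Id}). \tag{2}$$

For $\zeta\sim\mathcal N(0,K)$, projection on the first chaos and the Poincaré inequality give

$$K(E\nabla\varphi,E\nabla\varphi)\le\mathrm{Var}\,\varphi(\zeta)\le E\,K(\nabla\varphi,\nabla\varphi). \tag{3}$$

### Neuron-specific mean inputs

A *quenched solution with start $t_-\ge-\infty$* consists of a covariance $\Sigma$ and a law of $(m,V)$. Here $m:\mathbb R\to[0,\rho_1]$ and the continuous path $V$ represent the mean output and mean input of a randomly chosen neuron. The path $V$ need not be Gaussian.

Let $\eta\sim\mathcal N(0,\Sigma)$ be independent of $(m,V)$, and let $x$ be the response to $u=V+\eta$. We require $V$ and $\eta$ to be bounded and Lipschitz in $L^2$, with a fixed constant, and

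$$m(t)=E[R_t(u)\mid V]+O(e^{-\lambda(t-t_-)}),\qquad \Sigma(t,s)=E\,\mathrm{Cov}(x(t),x(s)\mid V)+O(e^{-\lambda(t\wedge s-t_-)}), \tag{4}$$

again with fixed constants. We also require $\Sigma\succeq c_0\mathsf H(I\,1_{>t_-+2\Theta})$. Write $\bar x=h*m$.

The solution is *entire* if $t_-=-\infty$, in which case the errors vanish. By tightness and Lemma 1, any sequence with starts tending to $-\infty$ has a subsequence converging to an entire solution.

Put $J_t=E[\nabla\psi_t(u)\mid V]$ and $\mathsf LK(t,s)=EK(J_t,J_s)$. The operator $\mathsf L$ preserves $\preceq$. Let $J^{(1)},J^{(2)},\dots$ be independent copies of $\sqrt d$ times a uniformly chosen coordinate of $J$. If $\phi_{k,t}$ is row $t$ of the kernel product $J^{(1)}\cdots J^{(k)}$, then $\mathsf L^kK(t,s)=EK(\phi_{k,t},\phi_{k,s})$.

**Lemma 2 (Noise forces contraction).** *There are $k_0,B_0$ and $\gamma_0\in(0,\lambda/8)$ such that, for every quenched solution and $t\ge t_-+B_0$, some $k\le k_0$ satisfies*

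$$E\|e^{\gamma_0(t-\cdot)}\phi_{k,t}\|_1^2\le\tfrac12 .$$

**Proof.** For an entire solution, Lemma 1(ii) and (3) give $\Sigma\succeq c_0\mathsf HI+\mathsf L\Sigma$. Iterating yields $c_0\sum_k\mathsf L^k\mathsf HI(t,t)\le\Sigma(t,t)\le B$. The bound on $\nabla R$ and Young's inequality give $E\|\phi_{k+1,t}\|_2^2\le B\,\mathsf L^k\mathsf HI(t,t)$. Hence

$$\sum_{k\ge1}E\|\phi_{k,t}\|_2^2\le B .$$

Also $|\phi_{k,t}(r)|\le B^ke^{-\lambda(t-r)/2}$ on its support $r\le t$. Cauchy–Schwarz on an interval of length proportional to $k$ therefore gives

$$E\|\phi_{k,t}\|_1^2\le Bk\,E\|\phi_{k,t}\|_2^2+4^{-k}.$$

Since $\sum1/k$ diverges, this is at most $1/8$ for some $k\le k_0$. For small $\gamma_0$ the weighted quantity is then at most $1/4$. It is continuous in the solution, so compactness gives the bound $1/2$ when $t-t_-$ is large. ∎

Let $\log w$ be $\gamma_0$-Lipschitz, and set $\|K\|_w=\sup w(t)w(s)|K(t,s)|$. Let $K$ be a covariance with $\|K\|_w<\infty$ that vanishes before $t_-+B_0$. Iterating $k$ times on the diagonal shows that

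$$K\preceq\mathsf LK+K'\quad\Longrightarrow\quad\|K\|_w\le B\|K'\|_w. \tag{5}$$

By causality, this also holds on half-lines $(-\infty,T]$.

For a mean-field solution $(b,C)$ and $0\preceq K\preceq C$, split the input into independent parts $V_K\sim\mathcal N(b,K)$ and $\mathcal N(0,C-K)$. Define $\Phi(K)=\mathrm{Gram}\,E[x\mid V_K]$.

**Lemma 3.** *(i) Suppose an entire quenched solution has $V=V_0+\zeta$, where $\zeta\sim\mathcal N(0,K)$ is independent of $V_0$ and $K=E\,\mathrm{Cov}(\bar x\mid V_0)$. Then $K=0$.*

*(ii) The map $\Phi$ has exactly one fixed point $Q_*$. Moreover $\Phi^n(0)\uparrow Q_*$ and $\Phi^n(C)\downarrow Q_*$.*

**Proof.** (i) By (3), $K\preceq\mathsf LK$. Apply (5) with $w=1$.

(ii) The map $\Phi$ is monotone, preserves $[0,C]$, and is continuous along monotone sequences by (2). The two iterations thus converge to the smallest fixed point $Q_*$ and to the largest one. Any fixed point $Q$ defines an entire quenched solution with $V\sim\mathcal N(b,Q)$ and $\Sigma=C-Q$. Applying (i) with $V_0\sim\mathcal N(b,Q_*)$ gives $Q=Q_*$. ∎

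### Limits of large networks

**Lemma 4.** *Let $\xi_1,\dots,\xi_N$ take values in a Polish space with a probability measure $\nu$. They may depend on $W$. Let $x_j$ be a fixed measurable function of $\xi_j$ with values in $C^1$ of a compact interval, with $N^{-1}\sum_jE\|x_j\|_{C^1}^4$ bounded. Suppose the empirical law of $(\xi_i,x_i,(Wx)_i)$ converges in probability to the law of $(\xi,x,u)$. Then*

$$\mathrm{KL}\big((\xi,u)\,\|\,\nu\otimes\mathcal G[x]\big)\le\liminf N^{-1}\mathrm{KL}\big((W,\xi_1,\dots,\xi_N)\,\|\,\mathbb G\otimes\nu^{\otimes N}\big).$$

**Proof.** Under the reference measure, given the $\xi_j$, the inputs $u_i=(Wx)_i$ are independent with a common Gaussian law $\mathcal G_N$ determined by empirical moments. Under the true law, $\mathcal G_N\to\mathcal G[x]$ in probability.

For bounded Lipschitz $\varphi$, let $\Lambda_N(\xi)=\log\int e^{\varphi(\xi,u)}\mathcal G_N(du)$, and define $\Lambda$ likewise with $\mathcal G[x]$. Then $\sup|\Lambda_N-\Lambda|\to0$ in probability. Under the reference measure,

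$$E\exp\sum_i\big[\varphi(\xi_i,u_i)-\Lambda_N(\xi_i)+\Lambda(\xi_i)\big]=\Big(\int e^\varphi\,d\nu\,d\mathcal G[x]\Big)^N .$$

Apply the variational formula for relative entropy, divide by $N$, pass to the limit and optimize over $\varphi$. ∎

Call a sequence of random $W$, along a subsequence of $N$, *admissible* if $\|W\|\le B$ and its law is at most $e^{o(N)}\mathbb G$. *Refining* means passing to a subsequence and conditioning on the weights and initial data. We use events whose probabilities decrease so slowly that admissibility and earlier convergences in probability persist.

We need two kinds of network. Each starts at a time $t_0$, and each neuron has a label $a_i$.

- **Kind I** is the network of Results. The label is its spike train on $[t_0-2\Theta,t_0)$, and the spike counts have bounded empirical fourth moment. Let $\nu$ be the Poisson law of rate $\rho_1$.
- **Kind II** has labels from a finite set with uniform law $\nu$. A label specifies a density in $[0,\rho_1]$ for $X_i$ before $t_0$, and a continuous function $\chi_i$ with $|\chi_i|\le c_0/2$. After $t_0$, spikes have a continuous amplitude $\alpha(t)>0$ and rate $(\tilde R_t(u_i)+\chi_i(t))/\alpha(t)$. Here $\tilde R_t(u)=ER_t(u+\eta')$ for a fixed continuous Gaussian process $\eta'$.

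Given $(W,a)$, run independent replicas $r=1,2,\dots$. Let $V_i$ and $\bar x_i$ be the conditional means of $u_i$ and $x_i$, and let $m_i$ be the density of the conditional mean of $X_i$ after $t_0$.

**Lemma 5.** *Let $W$ be admissible, and let the law of $(W,a)$ be at most $e^{cN+o(N)}\mathbb G\otimes\nu^{\otimes N}$. After refining, the empirical law of $(a_i,m_i,V_i,(u_i^r,S_i^r)_r)$ converges in probability to a law $P$ with the following properties.*

*Given $(a,V)$, the replicas are independent, $u^r-V\sim\mathcal N(0,\Sigma)$, and $S^r$ is the response of one neuron with label $a$ to $u^r$. Its conditional mean output is $m$, and $\Sigma=E\,\mathrm{Cov}(x^r\mid a,V)$. Moreover $\mathrm{KL}(V\|\mathcal G[\bar x])\le c$.*

**Proof.** *Concentration.* Fix $(W,a)$, a finite horizon and finitely many replicas. Let $F$ be the average over neurons of a bounded Lipschitz function, and let $A$ be an event of probability at least $\epsilon$. Cut the thinning noise into pieces indexed by neuron and by time block of length $\Delta$. Couple the noise conditioned on $A$ to unconditioned noise, piece by piece in chronological order, using maximal couplings. By Pinsker's inequality and the chain rule, $O(\sqrt N)$ pieces differ on average [7].

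Suppose the two runs differ at $o(N)$ neurons on average before some block. Spike counts have bounded moments and $\|W\|\le B$, so $E\sum_i\|u_i-u_i'\|_{H^1}^2=o(N)$ up to the end of that block. These inputs are determined by earlier blocks. The runs therefore differ at $o(N)$ neurons in this block too.

Hence $E[F\mid A]-EF\to0$. Taking $A=\{\pm(F-EF)>\epsilon\}$ shows that $F$ concentrates, uniformly in $(W,a)$. The bound on $\|W\|$ also controls local $H^1$ norms of the inputs, which gives tightness. After refining, the empirical law converges to a deterministic $P$ that is exchangeable in the replicas.

*Identification.* Averages over $n$ replicas approximate conditional means with mean square error $O(1/n)$. Under $P$, therefore, $V,\bar x,m$ are limits of replica averages, and

$$E[x^r(t)x^{r'}(s)]=(\mathrm{Gram}\,\bar x+1_{r=r'}\Sigma)(t,s),\qquad \Sigma=\mathrm{Gram}(x^1-\bar x).$$

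Let $\tilde P$ be the law under which $a\sim\nu$, $V\sim\mathcal G[\bar x]$ and the $u^r-V\sim\mathcal N(0,\Sigma)$ are independent, and the $S^r$ are independent responses.

On a finite horizon, let $\ell(a,u,S)$ be the log-likelihood of a response relative to the unit Poisson law $\Pi$. A network run has likelihood $\exp\sum_i\ell(a_i,u_i,S_i)$. The entropy of $(W,a,S^1,\dots,S^n)$ relative to the product of $\mathbb G$ and copies of $\nu$ and $\Pi$ is thus at most

$$cN+o(N)+E\sum_{i,r}\ell(a_i,u_i^r,S_i^r).$$

On configurations that respect refractoriness, $|\ell|$ is at most linear in the spike count. Lemma 4 shows first that labels and spike trains have an absolutely continuous law under $P$. Hence $x$ and $\ell$ are $P$-almost surely continuous, and the likelihood term divided by $N$ converges to $\sum_rE_P\ell$.

Lemma 4 now gives $\mathrm{KL}(P\|\tilde P)\le c$ for every $n$ and every horizon, and hence for the full laws. The density $dP/d\tilde P$ is invariant under finite permutations of the replicas. By the Hewitt–Savage law, applied conditionally on $(a,V)$, it is a function of $(a,V)$. ∎

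Call a quenched solution *realizable* if, for some admissible $W$ and random functions $m_i$ with values in $[0,\rho_1]$, the empirical law of $(m_i,(Wh*m)_i)$ converges in probability to that of $(m,V)$. Realizability passes to limits by a diagonal argument. By Fatou's lemma it implies, also across copies,

$$\|V(t)-V(s)\|_2\le B\|\bar x(t)-\bar x(s)\|_2. \tag{6}$$

By Lemma 1, a limit of Kind I yields a realizable quenched solution with start $t_0$. To obtain it, set $m=0$ before $t_0$ and replace $V$ by the limit of $Wh*m$. This changes $V$ only before $t_0+\Theta$.

### Mean inputs become Gaussian

The main step improves the entropy bound $c$ of Lemma 5 to a small number. If the mean activity nearly repeats, later spikes can stand in for the initial condition, whose entropy then need not be paid.

**Lemma 6 (Closing Lemma).** *Take a realizable quenched solution, $t_0\ge t_-+B$ and $p>0$. Set*

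$$\varepsilon^2=\int_{-\infty}^0e^{\lambda s/2}E|m(t_0+s)-m(t_0+p+s)|^2ds .$$

*There is a covariance $\Gamma\preceq\Sigma$ with $\Gamma(t,t)\le Be^{-2\gamma_0(t-t_0)}$ such that, on $[t_0+\Theta,\infty)$,*

$$\mathrm{KL}(V+\zeta\,\|\,V^G+\zeta)\le B\big(\varepsilon+e^{-\gamma_0p}+e^{-\lambda(t_0-t_-)}\big).$$

*Here $V^G\sim\mathcal G[\bar x]$, and $\zeta\sim\mathcal N(0,\Gamma)$ is independent of $V$ and $V^G$.*

**Proof.** *Step 1: a decaying part of the noise.* Let $w(t)=e^{\gamma_0(t-t_0)}$ and $\alpha=\beta w^{-2}1_{\ge t_0}$, with $\beta$ small. For $\Gamma\preceq\Sigma$, define $\tilde R$ using $\eta'\sim\mathcal N(0,\Sigma-\Gamma)$, and put $\Psi(\Gamma)=E\,\mathrm{Cov}(\tilde R(V+\zeta)\mid V)$. We solve

$$\Gamma=\mathsf H\big(\alpha\,Em\;I+\Psi(\Gamma)\big),\qquad \Gamma=0\text{ before }t_0, \tag{7}$$

in blocks of length $\Delta$.

Suppose $\Gamma\preceq\Sigma$ and $\|\Gamma\|_w\le B_1\beta$ up to time $T$. By (3), $\|\Psi(\Gamma)\|_w\le BB_1\beta$ there. For small $\beta$ the kernel in parentheses is $\preceq c_0I1_{\ge t_0}$. Thus (7) extends $\Gamma$ to time $T+\Delta$ with $\Gamma\preceq\Sigma$.

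Taylor expansion in $\zeta$ gives $\|\mathsf H\Psi(\Gamma)-\mathsf L\Gamma\|_w\le B(B_1\beta)^{3/2}$. By (5), $\|\Gamma\|_w\le B\beta+B(B_1\beta)^{3/2}$ up to time $T+\Delta$. Choosing $B_1$ large and then $\beta$ small closes the induction.

*Step 2: a network with the same means.* Take a realizing sequence and set $\chi=m-E[R(u)\mid V]$. Run a network of Kind II whose labels approximate $(m1_{<t_0},\chi1_{\ge t_0})$. Choose them from a finite net, keeping the bound on $\chi$ in (4).

Apply Lemma 5 and let the mesh tend to zero slowly with $N$. The description of the limit, apart from the entropy bound, persists because $\tilde R$ is continuous. Denote the limiting quantities by $\tilde m,\tilde V,\tilde\Sigma$, taken jointly with $m,V$.

Suppose $(\tilde m,\tilde V,\tilde\Sigma)=(m,V,\Gamma)$ up to time $T$, as is true for $T=t_0$. Up to $T+\Delta$ we then have $\tilde V=V$, since $\|W\|\le B$, and $\tilde\Sigma=\Gamma$, by (7). Consequently $\tilde m=E[\tilde R(V+\zeta)\mid V]+\chi=m$ there. By induction, the limiting input of this network is $V+\zeta$.

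*Step 3: replacing the initial condition.* Fix a horizon $T>t_0+p$. Let $\hat X_j$ equal $X_j$ after $t_0$, equal $X_j(\cdot+p)$ on $[t_0-p,t_0)$, and vanish earlier. Put $\hat x_j=h*\hat X_j$ and $\hat u=W\hat x$. Then $\hat x_j$ is a function of the spikes $S_j$ in $[t_0,T]$ alone, and $\hat u=u$ after $t_0+\Theta$. Define

$$\|v\|_*^2=\int_{-\infty}^{t_0+\Theta}e^{\lambda(s-t_0)/2}(|v|^2+|v'|^2)\,ds .$$

Splitting $X$ into its conditional mean and its fluctuation, and using Steps 1 and 2, we get

$$\limsup\frac1N\sum_iE\|u_i-\hat u_i\|_*^2\le B\limsup\frac1N\sum_jE\|x_j-\hat x_j\|_*^2\le B(\varepsilon^2+e^{-2\gamma_0p}).$$

Let $\ell_i$ be the true log-likelihood term of neuron $i$. Let $\hat\ell(\hat u_i,S_i)$ be that for the rate $\tilde R_t(\hat u_i)/\alpha(t)$. By Lemma 1,

$$|\ell_i-\hat\ell(\hat u_i,S_i)|\le B\big(\|u_i-\hat u_i\|_*+e^{-\lambda(t_0-t_-)}\big)\int_{t_0}^Te^{-\lambda(t-t_0)}\Big(dS_i+\frac{dt}{\alpha}\Big).$$

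The integral has bounded second moment uniformly in $T$, because $2\gamma_0<\lambda$.

Let $\varepsilon'$ denote the claimed bound. By admissibility and convexity of relative entropy,

$$\mathrm{KL}\big((W,S)\,\|\,\mathbb G\otimes\Pi^{\otimes N}\big)\le o(N)+E\sum_i\ell_i\le o(N)+N\varepsilon'+E\sum_i\hat\ell(\hat u_i,S_i).$$

The concentration argument of Lemma 5 also covers $\hat u$. After refining, Lemma 4 applies with $\xi_i=S_i$ and $\hat x$. It bounds the entropy of $(S,\hat u)$ relative to $e^{\hat\ell}(\Pi\otimes\mathcal G[\hat x])$ by $\varepsilon'$. This reference is a probability measure with second marginal $\mathcal G[\hat x]$, which after $t_0+\Theta$ is the law of $V^G+\zeta$. Take marginals and let $T\to\infty$. ∎

**Lemma 7.** *If an entire realizable quenched solution has $\mathrm{Law}(V)\ll\mathcal G[\bar x]$, then $V\sim\mathcal G[\bar x]$.*

**Proof.** Choose $t_n\to-\infty$ such that the shifted solutions converge to an entire solution $(m',V',\Sigma')$. By equicontinuity we may also assume that $\bar x(t_n+t)$ converges weakly in $L^2$ to some $\bar x_0(t)$ for every $t$.

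Under $\mathcal G[\bar x]$, the map $\bar x(t)\mapsto V(t)$ extends continuously and linearly to the closed span of the $\bar x(t)$. Let $V_0(t)$ be the image of $\bar x_0(t)$, and set $\zeta_n=V(t_n+\cdot)-V_0$. Under $\mathcal G[\bar x]$ this process is Gaussian. Its mean and its covariance with each $V(s)$ tend to zero, and its own covariance tends to $K=\mathrm{Gram}\,\bar x'-\mathrm{Gram}\,\bar x_0$. With $\zeta\sim\mathcal N(0,K)$, it follows that

$$E[Y\varphi(\zeta_n)]\to EY\,E\varphi(\zeta)$$

for bounded continuous $\varphi$. This holds first for bounded cylinder functions $Y$ of $V$, and then for all integrable ones. By absolute continuity it also holds under the true law.

We can thus take $V'=V_0+\zeta$ with $\zeta$ independent of $V$, and then $\bar x_0=E[\bar x'\mid V_0]$. Lemma 3(i) gives $K=0$. Hence $V(t_n+\cdot)$ converges in probability, and $m(t_n+t)$ converges in $L^2$ for every $t$.

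Apply Lemma 6 with $t_0=t_{n'}$ and $t_0+p=t_n$, where $n'\gg n\to\infty$. The bound tends to zero. Adding independent noise of covariance $\Sigma-\Gamma$ shows that $V+\eta$ and $V^G+\eta$ have the same law. Dividing characteristic functions finishes the proof. ∎

### Proof of Theorem 1(a)

Let $\mathcal C$ be the set of realizable two-copy quenched solutions with start $0$, with $\Sigma^{12}=0$, and with $\mathrm{KL}(V\|\mathcal G[\bar x])\le4\rho_1\Theta$ on $[\Theta,\infty)$. Write $\delta$ for copy 1 minus copy 2, so that $\delta\Sigma=\Sigma^{11}-\Sigma^{22}$. Define

$$\Omega(T)=\sup_{\mathcal C}\ \sup_{t,s\ge T}\big(\|\delta\bar x(t)\|_2+|\delta\Sigma(t,s)|\big).$$

**Lemma 8.** *If $\epsilon>B(\Omega(t/2)+e^{-\lambda t/2})$, then $P(D_N(t+2\Theta)>\epsilon)$ is exponentially small in $N$.*

**Proof.** Otherwise, conditioning on this event and on $\|W\|\le B$ gives an admissible $W$. The stationary run is a mixture of runs from fixed states. We can therefore select measurably two states at time $-2\Theta$ whose marginals at time $t$ have average distance above $\epsilon$.

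Run both, and let $a$ consist of their spikes in $[-2\Theta,0)$. Given $W$, its Poisson density is at most $e^{4\rho_1\Theta N}$. By convexity, with probability at least $\epsilon/2$ the average distance given $(W,a)$ exceeds $\epsilon/2$. Condition on this and on a bound for the empirical fourth moment. Lemma 5 then yields an element of $\mathcal C$.

For each pattern, average over $A$ the squared difference of its two conditional probabilities. Up to $o(1)$, this is the expectation of a polynomial in the empirical law of two replicas. Let $q^j_\sigma(V)$ be the conditional probability of the one-neuron pattern $\sigma$ in copy $j$. Passing to the limit and using Cauchy–Schwarz gives

$$\epsilon\le B\max_\sigma\|q^1_\sigma-q^2_\sigma\|_2+Be^{-\lambda t}.$$

By Lemma 1, (2) and (6), the right side is at most $B(\Omega(t/2)+e^{-\lambda t/2})$, a contradiction. ∎

The same construction, from arbitrary states, shows that $\mathcal C$ is nonempty. Shift copies of elements of $\mathcal C$ by times tending to infinity. Every limit is entire and realizable, and the entropy bound persists by lower semicontinuity. By Lemma 7, $V+\eta$ is then a mean-field solution and $\mathrm{Gram}\,\bar x$ is the fixed point of $\Phi$. This proves existence.

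Now suppose the solution $z_*$ is unique, and hence shift invariant. Consider any two-copy mean-field solution with covariance $C$. Both copies have law $z_*$. By induction, each $\Phi^n(0)$ is a constant, the same in all four blocks, so $Q_*$ is a constant $q_*$ determined by $z_*$.

If $K^{12}=C^{12}$, the two responses are independent given $V_K$, so $\Phi(K)^{12}=C^{12}$. Since $\Phi^n(C)\downarrow Q_*$, it follows that $C^{12}=q_*$. Two increasingly distant shifts of one solution converge along subsequences to a two-copy solution, because gaps decouple their noises. In particular $C_*(t,s)\to q_*$ as $|t-s|\to\infty$.

For an element of $\mathcal C$, write $Q=\mathrm{Gram}\,\bar x$ and $z^j=(\mu E\bar x^j,Q^{jj}+\Sigma^{jj})$. We claim that

$$\sup_{\mathcal C}\ \max_{j,j'}\big(|z^j-z_*|_T+|Q^{jj'}-q_*|_T\big)\to0\qquad(T\to\infty). \tag{8}$$

Take any sequence in $\mathcal C$ and times $t_n,s_n\to\infty$, passing to subsequences as needed. If $j=j'$ and $t_n-s_n$ is bounded, use the one-copy limit. Otherwise shift copy $j$ by $t_n$ and copy $j'$ by $s_n$, and use the two-copy limit. Both limits were identified above, which proves (8).

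Thus $\Omega(T)\to0$. Lemma 8 and the monotonicity of $D_N$ prove (a). ∎

### Proof of Theorem 2

It suffices to show $\Omega(T)\le Be^{-\gamma T}$. We can then apply Lemma 8 at finitely many integer times and use monotonicity.

Fix an element of $\mathcal C$, a large $t_0$ and $\gamma=\min(\gamma_0,\gamma_1)$. For $M>1$ put $w(t)=\min(e^{\gamma(t-2t_0)},M)$ and

$$Z_1=\sup_tw(t)\|\delta\bar x(t)\|_2,\qquad Z_2=\sup_{t,s}w(t\wedge s)|\delta\Sigma(t,s)|,\qquad Z=Z_1+Z_2<\infty .$$

Let $\theta$ denote quantities tending to zero as $t_0\to\infty$, uniformly in $M$ and over $\mathcal C$. Write $F\approx F'$ if $|F-F'|\le(\theta Z+B)/w(t\wedge s)$. For bounded quantities this is automatic when $t\wedge s\le2t_0$. The errors in (4) are also $\approx0$.

*Step 1: replacing $V$ by a Gaussian.* By (8), (6) and (4), Lemma 6 with $p=t_0$ gives entropy at most $\theta$. For a regular $\varphi$ consider

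$$Y(V)=E_\eta\big[\varphi(V^1+\eta^1)-\varphi(V^2+\eta^2)\big].$$

By regularity and (2), $|Y|$ is at most an exponentially weighted integral of $|\delta V|$, plus $BZ_2/w$. Erasing the path before $t_0+\Theta$ and adding $\zeta$ changes $Y$ by $O(1/w)$ in $L^2$, under either law. Under the Gaussian law, the resulting variable is sub-Gaussian with scale $B(Z+1)/w$.

The variational formula shows that a change of law of entropy $\theta\le1$ changes the mean of a sub-exponential variable of scale $v$ by at most $Bv\sqrt\theta$. Therefore $EY(V)\approx EY(V^G)$. The same holds after multiplying $Y$ by a regular functional. For a product of two such variables $Y$, at times $t$ and $s$, the error is at most

$$\frac{(\theta Z+B)(Z+1)}{w(t)w(s)}. \tag{9}$$

*Step 2: population statistics.* By (4) and Step 1, $\delta z\approx\mathcal Tz^1-\mathcal Tz^2$. By (2), (8) and regularity, this is $\approx\mathcal T'\delta z$. Linear stability (1) gives $\delta z\approx0$.

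*Step 3: overlaps.* Put $A^j(t,s)=E[\delta\bar x(t)\bar x^j(s)]$. By Step 1,

$$A^j(t,s)\approx E[\psi_t(u^1)\psi_s(u')]-E[\psi_t(u^2)\psi_s(u')].$$

Here $u^1,u^2,u'$ are Gaussian with parameters $z^1,z^2,z^j$, and the cross-covariances with $u'$ are $Q^{1j}$ and $Q^{2j}$. Interpolate between the two joint laws using (2). The terms containing $\delta z$ are $\approx0$.

By (8), the remaining term gives $A^j\approx\mathsf L_*A^j$, where $\mathsf L_*$ belongs to the quenched solution defined by $(z_*,q_*)$. This solution is shift invariant, so Lemma 2 holds with one $k$ for all $t$. By Cauchy–Schwarz, $\mathsf L_*^k$ has norm at most $1/2$ for the weight $w(t\wedge s)$. Hence $A^j\approx0$.

Since $(Q^{11}-Q^{22})(t,s)=A^1(t,s)+A^2(s,t)$, Step 2 yields $\delta\Sigma\approx0$. Thus $Z_2\le\theta Z+B$.

*Step 4: individual neurons.* Let $K=\mathrm{Gram}\,\delta\bar x$, and let $Y_t$ be the variable of Step 1 for $\varphi=\psi_t$. Up to the error (9), $K(t,s)=E[Y_tY_s]$ under the Gaussian law.

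Take $t\ge s\ge2t_0$. By (8), both copies of $V$ are within $\theta$ of $V^1(t)$ in $L^4$ at all times after $t_0$. Using also $\delta\Sigma\approx0$, we may replace $Y_r$, for $r\in\{t,s\}$, by $\int J_r^*\cdot\delta V$. Here $J^*$ is the equilibrium kernel evaluated at the constant path $V^1(t)$.

The mean $\delta b$ of $\delta V$ and its covariance $A^1$ with $V^1(t)$ are $\approx0$. If $q_*>0$, subtract the mean and the regression on $V^1(t)$. This makes $\delta V$ centred and independent of $V^1(t)$. If $q_*=0$, subtract the mean and replace $V^1(t)$ by the constant $b_*$. Each replacement costs at most (9).

It follows that $K=\mathsf L_*K+K'$ with $K'$ bounded by (9). For $s<2t_0$ this bound is automatic. By (5),

$$Z_1^2\le\theta Z^2+B(Z+1).$$

Fix $t_0$ so large that $\theta$ is small. Steps 3 and 4 then give $Z\le B$, independently of $M$. Let $M\to\infty$. ∎

### Proof of Theorem 1(b)

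We show that the network can follow any mean-field solution $(b,C)$ for any fixed time.

*Step 1: ordering the Gaussian input.* Let $Q_n=\Phi^n(0)$. Write $u=b+\sum_{n\ge1}\zeta_n+\eta$, with independent $\zeta_n\sim\mathcal N(0,Q_n-Q_{n-1})$ and $\eta\sim\mathcal N(0,C-Q_*)$. Set $x_0=0$, $x_n=E[x\mid\zeta_1,\dots,\zeta_{n-1}]$ and $\bar x=\lim x_n$.

Then $\mathrm{Gram}\,x_n=Q_n$, and the processes $x_n-x_{n-1}$ and $x-\bar x$ are orthogonal. Sending them to $\zeta_n$ and $\eta$ defines a linear map $G$ on their closed span. It is an isometry in each coordinate, and $Gx(t)=u(t)-b(t)$.

Let $H_t$ be the closed span of $(x-\bar x)(s)$ for $s\le t$. We claim that $H_{-\infty}=\bigcap H_t$ is zero. Its elements are measurable with respect to

$$\mathcal F_t=\sigma\big((\zeta_n)_n,\ GH_t,\ \omega|_{\le t}\big)$$

for every $t$. By Kolmogorov's zero–one law for the independent increments of this filtration, they are measurable with respect to $\sigma((\zeta_n)_n,GH_{-\infty})$.

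Let $K$ be the Gram kernel of the projection of $x-\bar x$ onto $H_{-\infty}$. The measurability just shown gives $Q_*+K\preceq\Phi(Q_*+K)$. Hence $Q_*+K\preceq\Phi^n(C)$ for all $n$, and $K=0$ by Lemma 3.

The domain of $G$ is thus the orthogonal sum of the spans of $x_n-x_{n-1}$, for $n\ge1$, followed by the spaces $H_{l\Delta}\ominus H_{(l-1)\Delta}$, for $l\in\mathbb Z$. Because of the delay, each summand is measurable with respect to $\omega$ and the images under $G$ of earlier summands.

*Step 2: constructing the weights.* Let $L$ be a multiple of $\Delta$. Choose orthonormal $\xi_1,\dots,\xi_p$ from these summands, in order, whose span approximates $x(t)$ within $\epsilon'$ for $|t|\le L$.

Take $N$ independent copies of the whole construction. Apply Gram–Schmidt to the vectors of copies of the $\xi_l$, obtaining $e_1,\dots,e_p\in\mathbb R^N$. Let $g_l$ be the vector of copies of $G\xi_l$. With an independent standard Gaussian array $\Xi$, set

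$$W=\frac\mu N\mathbf 1\mathbf 1^\top+\frac1{\sqrt N}\Big[\sum_lg_le_l^\top+\Xi\Big(\mathrm{Id}-\sum_le_le_l^\top\Big)\Big].$$

Each $e_l$ is determined before $g_l$ is revealed, and $g_l$ is then standard Gaussian. Absorbing $g_p,g_{p-1},\dots$ into $\Xi$ in turn shows that $W\sim\mathbb G$. This reverses Bolthausen's conditioning argument [8].

Stopping the absorption at $H_{-L}$ shows that the noise after $-L$ is independent of $W$ and the copies of $\mathcal F_{-L}$ jointly. We may therefore run the network from the copied state at time $-L$, using the copied noise.

*Step 3: comparing the runs.* By the law of large numbers, $N^{-1}\sum_i\int_{-L}^L|(Wx)_i-u_i|^2dt\le BL\epsilon'^2+o(1)$ in probability. Let $\epsilon'\to0$ slowly with $N$.

Suppose the network run and the copies differ at $o(N)$ neurons before a block of length $\Delta$. Their inputs on that block are then close in empirical $L^2$. By the $H^1$ bounds, they are uniformly within any fixed $\epsilon''$ for all but $o(N)$ neurons. For such a neuron, a first discrepancy requires a noise point within $B\epsilon''$ of the graph of the copy's rate. This has probability $O(\epsilon'')$. By induction, only $o(N)$ neurons differ on $[-L,L]$.

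Distinct solutions have distinct spike train laws, since this law determines $\mathcal Tz$. Their void probabilities therefore differ on some finite union of bounded intervals, which a common shift places in $[0,\infty)$. For every large $L$, with probability tending to one, there are two initial states that reproduce these two probabilities at time $L$, on average over neurons and up to $o(1)$. The triangle inequality and the monotonicity of $D_N$ prove (b). ∎

### Proof of the Corollary

Parametrize $b=\mu h*r$ and $C=g^2\mathsf H(rI+M)$. Then $\mathcal T$ acts by $r'(t)=Ef(u(t))$ and $M'(t,s)=E[f(u(t))f(u(s))]$. We bound its derivative, in supremum norm, on the segment between any two solutions.

For $t\ne s$, the covariance of $(u(t),u(s))$ is at least $g^2r_{\min}$ times the Gram matrix of two translates of $h$, where $r_{\min}=\inf r$. Their supports have total length at most $2\tau$. The Fisher information of this pair is $\mathcal I=|C^{-1/2}\dot b|^2+\frac12\|C^{-1/2}\dot CC^{-1/2}\|_{HS}^2$, and it therefore satisfies

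$$\sqrt{\mathcal I}\le\frac{\|\dot r\|+\sqrt2\,\tau\|\dot M\|}{r_{\min}}+\frac{|\mu|}g\sqrt{\frac{2\tau}{r_{\min}}}\,\|\dot r\| .$$

By Cauchy–Schwarz, the derivative of $E\varphi$ is at most $\|\varphi\|_2\sqrt{\mathcal I}$.

In the odd case $r\equiv\bar\rho$, and $\dot r=0$ after two iterations. Also $M'=\bar\rho^2+E[(f-\bar\rho)(u(t))\,(f-\bar\rho)(u(s))]$. With $a=\sup|f-\bar\rho|<\bar\rho$, we get $\|\dot M'\|\le q\|\dot M\|$, where $q=\sqrt2\,\tau a^2/\bar\rho<1$.

In general, write $f=\bar\rho+a\,\mathrm{sign}+f_0$, where $|a|<\bar\rho$ and $f_0$ vanishes at infinity. As $g\to\infty$, $\|f_0(u(t))\|_2\to0$ uniformly. The ratio of the mean of $u(t)$ to its standard deviation is $O(1/g)$, and so is its derivative. Hence $r=\bar\rho+o(1)$ and

$$\|\dot r'\|\le o(1)(\|\dot r\|+\|\dot M\|),\qquad\|\dot M'\|\le B\|\dot r\|+(q+o(1))\|\dot M\| .$$

In both cases $\mathcal T$ contracts a weighted sum of the two norms, which gives uniqueness. The powers of $\mathcal T'$ decay geometrically, and each application looks back at most $\Theta$. The Neumann series therefore gives (1). ∎

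For the same Poisson neurons, case (b) of Theorem 1 also occurs. Let $h\ge0$ with $\int h=1$, and let $r\mapsto f(\mu r)$ map each of two disjoint compact intervals into its interior. For small $g$, each interval defines a compact convex set preserved by $\mathcal T$: require $r(t)$ to lie in it, $M\succeq0$ and $|M|\le\rho_1^2$. The Schauder–Tychonoff theorem gives a solution in each.

### Relation to previous theoretical work

Ergodicity at fixed network size was proved in [9,10] and, with nonlinear integration and dynamic synapses, in [1]. Estimates that remain useful for large or infinite networks [9,11–13] rest on bounds for absolute interaction strengths, which fail under A3 for every $g>0$. Raad and Löcherbach [14] relax such bounds for two populations with inhibition. Cormier, Löcherbach and Schmutz [15] give a local stability criterion for a limit equation with synaptic depression and weights of order $1/N$.

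For weights of order $N^{-1/2}$, mean-field limits of diffusive networks are proved in [3,16–18] on bounded time intervals, from initial states independent of the weights. Dembo and Subag [19] treat certain disorder-dependent initial states for spherical spin glasses, also on bounded intervals. Crisanti and Sompolinsky [20] predicted that fully asymmetric Ising networks have no frozen phase.

Several ingredients have earlier sources. Equation (4) is a spiking analogue of the equations in [21]. Lemma 4 is a form of the large deviation upper bound in [3]. Lemma 2 follows Datko's principle that summability implies exponential decay [22]. Backhausz and Szegedy [23] deduced Gaussianity from entropy inequalities for random regular graphs. We know of no earlier published version of the Closing Lemma or of Theorems 1 and 2.
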